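\documentclass{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\KD}{\mathrm{KD}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newtheorem{myth}{Theorem}
\newtheorem{mylma}{Lemma}[section]
\newtheorem{mypro}{Proposition}
\newtheorem{myex}{Example}

\begin{document}
\title{What Remains of Introspection after\\ Multi-agent Belief Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liau's fusion logics merge the beliefs of $n$ agents along a reliability order, by level cutting or by level skipping. We ask which laws the merged belief obeys, in the language with this single operator, when all agents are consistent and fully introspective (KD45). The first part of the paper gives complete axiomatizations for both strategies. Iterated merged belief stabilizes after exactly $n$ iterations under cutting, and after exactly $2^{n-1}$ under skipping. The second part treats rules that select one consistent group of agents, knowing only which groups are consistent. The rules that follow a fixed ranking of groups are axiomatized uniformly. A rule that always selects a maximal consistent group either follows a ranking or has exactly the logic KD. For $n\geq4$, no rule that selects maximal groups validates a law beyond KD of modal depth at most $3\cdot2^{n-4}$, and this bound is sharp. The bound comes from an extremal result on linear extensions of the Boolean lattice.
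\end{abstract}

\section{Introduction}
A program that collects information from several sources is often treated by its users as one more agent. They ask what it believes, and they pass its answers on to other programs. When the sources hold information about beliefs as well as about the outside world, the program also acquires beliefs about its own output. It is then natural to ask whether it resembles the agents from which it was built.

The framework of Liau \cite{liau} makes this question precise. It combines multi-agent epistemic logic \cite{fag} with multi-source reasoning \cite{cho}, and has a modal operator $[O]$ for the belief merged along a reliability order $O$. Under {\em level cutting}, merging stops at the first agent who causes a conflict. Under {\em level skipping}, that agent is passed over and merging continues. The operators may be nested, and Section 5.2 of \cite{liau} suggests adding the introspection axioms 4 and 5 for the individual agents. The effect of these axioms on $[O]$ is not examined there. Our question is:
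\begin{quote}
If every agent is a KD45 believer, what is the logic of the merged belief?
\end{quote}

For several other notions of group belief it is known which of the usual axioms are inherited \cite{aw,lva}, and the exact logic of common belief was found recently \cite{ago}. For fusion, a list of inherited axioms would miss most of the answer. With three or more agents, skipping loses positive introspection, and it keeps no law beyond KD up to modal depth $2^{n-2}$. Nevertheless it is fully determined by its first $2^{n-1}$ iterations, in the sense that all longer iterations are equivalent. The reason is that the set of accepted agents, read as a binary number, can never decrease along the accessibility relation of the merged belief.

We axiomatize both strategies for every $n$, and then ask whether a better strategy could avoid the exponential delay. We consider all rules that choose a single consistent group as a function of the family of consistent groups. Among them, only level cutting, with blocks of agents as levels, preserves axiom 4. If the chosen group must always be maximal, the delay is unavoidable: for $n\geq4$, the least modal depth at which such a rule can have a law beyond KD is exactly
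\[3\cdot2^{n-4}+1.\]

Section \ref{sec2} fixes the notation. Sections \ref{sec3} and \ref{sec4} deal with the two strategies, and Section \ref{sec5} discusses earlier work. Section \ref{sec6} contains the results on general rules, and Section \ref{sec7} concludes. All proofs are collected in the appendix.

\section{Logical Preliminary}\label{sec2}
\subsection{Fusion of introspective agents}
Let $N=\{1,\ldots,n\}$ be the set of agents. A {\em KD45 frame} is a tuple $(W,(R_i)_{i\in N})$, where each $R_i$ is a serial, transitive and Euclidean relation on $W$. Equivalently, each set $R_i(w)$ is nonempty and
\begin{equation}\label{intro}
u\in R_i(w)\quad\mbox{implies}\quad R_i(u)=R_i(w).
\end{equation}
For $G\subseteq N$ put $R_G(w)=\bigcap_{i\in G}R_i(w)$, with $R_\emptyset(w)=W$. The group $G$ is {\em consistent at $w$} if $R_G(w)\neq\emptyset$. We write $K(w)$ for the family of these groups.

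Fix the order $O=(1>2>\cdots>n)$. Each strategy of \cite{liau} determines an {\em accepted group} $A(w)\in K(w)$.
\begin{itemize}
\item For level cutting, $A(w)$ is the largest consistent group of the form $\{1,\ldots,j\}$.
\item For level skipping, the agents $1,\ldots,n$ are examined in turn. An agent is accepted if it forms a consistent group with those already accepted.
\end{itemize}
The accessibility relation of $[O]$ is the {\em merged relation}
\begin{equation}\label{merged}
S(w)=R_{A(w)}(w).
\end{equation}
We write $\Box$ for $[O]$, $\Diamond$ for its dual, and $\Box^k$ for its $k$-fold iteration. The well-formed formulas (wffs) are built from propositional variables by Boolean connectives and $\Box$. Let $L_n^c$ and $L_n^s$ be the sets of wffs valid in all frames $(W,S)$ obtained from KD45 frames by cutting and by skipping, respectively.

\subsection{Normal modal logics}
KD is the logic of serial frames. The least normal logic containing a logic $L$ and a wff $\varphi$ is denoted by $L\oplus\varphi$. Axiom 4 is $\Box p\to\Box\Box p$, and axiom 5 is $\Diamond p\to\Box\Diamond p$. The {\em depth} of a wff is its greatest nesting of modal operators. A logic {\em agrees with KD up to depth $d$} if it has the same wffs of depth at most $d$ as KD. The symbol $\subset$ denotes proper inclusion.

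We use the following standard facts \cite{brv}.
\begin{itemize}
\item A map $\pi$ from $(W,S)$ to $(W',S')$ is a {\em p-morphism} if $\pi[S(w)]=S'(\pi(w))$ for all $w$. In that case every wff valid in $(W,S)$ is true at each $\pi(w)$ under every valuation.
\item $\Box^kp\to\Box^lp$ is valid in $(W,S)$ iff $S^l\subseteq S^k$. For $k\neq l$ it is not in KD.
\item Suppose that $\psi$ is built by $\wedge$, $\vee$ and $\Diamond$ from $\top$, wffs $\Box p$, and wffs in which all variables occur negatively. Then $\psi\to\bot$ is a Sahlqvist formula. An extension of KD by such formulas is complete for the class of frames that validate it \cite[Theorem 4.42]{brv}.
\end{itemize}

\section{Level Cutting Strategy}\label{sec3}
Suppose that $u\in S(w)$. By (\ref{intro}), the agents accepted at $w$ have the same beliefs at $u$, so they are still consistent there. Under cutting they are accepted again, possibly with further agents. Thus axiom 4 survives. Axiom 5 can fail, but only at a step where the accepted group grows. The system in Figure \ref{fig1} says that such a step cannot occur $n$ times in succession.

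\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Axioms: those of KD, axiom 4, and $5_n$, where
\[5_0=\bot,\qquad 5_{k+1}=\Diamond q_{k+1}\to\Box(\Diamond q_{k+1}\vee 5_k).\]
\item Rules of inference: modus ponens, generalization, and uniform substitution.
\end{enumerate}}}
\caption{The axiomatic system for $L_n^c$}\label{fig1}
\end{figure}

\begin{myth}\label{thm1}
For every $n\geq1$, $L_n^c=\KD\oplus4\oplus5_n$. This logic contains $\Box^kp\leftrightarrow\Box^{k+1}p$ iff $k\geq n$.
\end{myth}

The wff $5_1$ is equivalent to axiom 5. The logics $L_n^c$ therefore form a strictly descending sequence that starts from KD45.

\section{Level Skipping Strategy}\label{sec4}
Under skipping, an agent rejected at $w$ may be accepted at $u\in S(w)$ and displace a less reliable agent.

\begin{myex}{\rm
Let $n=3$ and $W=\{w,u,v\}$. Put $R_1(x)=\{u,v\}$ and $R_3(x)=\{u\}$ for all $x$. Put $R_2(w)=\{w\}$ and $R_2(u)=R_2(v)=\{v\}$. This is a KD45 frame, and
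\[A(w)=\{1,3\},\quad S(w)=\{u\},\qquad A(u)=\{1,2\},\quad S(u)=\{v\}.\]
If $p$ holds only at $u$, then $w\models\Box p\wedge\Box\Box\neg p$. The merged agent believes $p$, and also believes that it believes the opposite.}\eop
\end{myex}

List the $m=2^{n-1}$ groups containing agent 1 as $G_1,\ldots,G_m$, in increasing order of $\sum_{i\in G}2^{n-i}$. Skipping accepts the last consistent group of this list. The group accepted at $w$ remains consistent throughout $S(w)$, so the index of the accepted group never decreases along $S$. Our axiom describes the possible courses of this index.

A {\em history} is a nonempty increasing sequence $h=(t_1,\ldots,t_k)$ of indices from $\{1,\ldots,m\}$. Put $G(h)=G_{t_k}$, and write $ht$ for the extension of $h$ by an index $t>t_k$. An initial segment $g=(t_1,\ldots,t_j)$ with $1\leq j<k$ is {\em active in $h$} if
\[G_{t_j}\subseteq G_{t_l}\quad\mbox{for all $l$ with } j<l\leq k.\]
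That is, no member of $G(g)$ has been dropped since stage $j$. Figure \ref{fig2} uses two variables $p_h,q_h$ for every history. Its recursion runs from longer histories to shorter ones. Empty conjunctions are $\top$ and empty disjunctions are $\bot$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Axioms: those of KD, and $\tau=\bigvee_{t=1}^m\sigma_{(t)}$, where for $h=(t_1,\ldots,t_k)$
\[\chi_h=\Box p_h\wedge\Diamond q_h,\]
\[\sigma_h=\Big(\bigwedge_{g\ \mathrm{active\ in}\ h}\Box p_g\Big)\wedge
\Big(\chi_h\to\Box\big(\chi_h\vee\bigvee_{t_k<t\leq m}\sigma_{ht}\big)\Big).\]
\item Rules of inference: modus ponens, generalization, and uniform substitution.
\end{enumerate}}}
\caption{The axiomatic system for a list $G_1,\ldots,G_m$}\label{fig2}
\end{figure}

Over KD, the wff $\chi_h\to\Box\chi_h$ amounts to axioms 4 and 5 together. The second conjunct of $\sigma_h$ thus says that introspection holds unless the index increases. The first conjunct says that an earlier belief persists as long as all the agents who supplied it remain accepted.

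\begin{myth}\label{thm2}
For every $n\geq1$, $L_n^s=\KD\oplus\tau$.
\end{myth}

The axiom $\tau$ is large. The next theorem shows, among other things, that exponential depth is needed in any axiomatization.

\begin{myth}\label{thm3}
Let $n\geq2$.
\begin{enumerate}
\item $L_n^s$ agrees with $\KD$ up to depth $2^{n-2}$. It contains $\Box^kp\to\Box^{k+1}p$ iff $k\geq2^{n-2}$.
\item $L_n^s$ contains $\Box^kp\leftrightarrow\Box^{k+1}p$ iff $k\geq2^{n-1}$.
\item $L_n^s\oplus4=L^c_{2^{n-1}}$.
\end{enumerate}
\end{myth}

By the last item, once positive introspection is imposed on the merged belief, $n$ agents under skipping have the same logic as $2^{n-1}$ agents under cutting.

\section{Related Works}\label{sec5}
\subsection{Logics of group belief}
The closest question in the literature concerns common belief. \AA gotnes and W\'ang \cite{aw} examine which properties of individual belief pass to the standard forms of group belief. \AA gotnes \cite{ago} axiomatizes the common belief of KD45 agents in the language with that operator alone, and finds that the logic depends on the number of agents. We follow him in isolating one operator. His logics all contain axiom 4, whereas for skipping the depth of the first law beyond KD grows exponentially with $n$.

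The closest operators are the cautious and bold distributed beliefs of Lindqvist, Vel\'azquez-Quesada and \AA gotnes \cite{lva}. These quantify over the maximal consistent subgroups, and that paper studies whether they inherit the usual properties of belief. Our operators select one group, and we determine all the laws that they retain.

The accepted group is a non-rigid group in the sense of \cite{fag}. Yang \cite{yang} studies distributed knowledge for groups defined by formulas, and obtains positive introspection when membership is itself positively introspected. The validity of axiom 4 under cutting has a similar explanation.

Ding, Holliday and Zhang \cite{dhz} show that axioms 4 and 5 add no agent-alternating theorems to multi-agent KD. Alternation of agents is also used in \cite{ago}. Our lower bounds use this idea with groups in place of agents. The new problem is to find how long a fusion rule can be made to alternate.

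\subsection{Merging and aggregation}
Skipping goes back to the suspicious attitude of Cholvy \cite{cho} and to base revision \cite{neb}. Neither setting has nested beliefs. The completeness theorems of \cite{liau} are for serial relations and for a language with distributed belief. Over arbitrary serial relations the logic of $[O]$ alone is just KD, as one sees by giving all agents the same relation. Christoff, Gratzl and Roy \cite{cgr} axiomatize a different prioritized operation, the lexicographic merge of plausibility orders.

Endriss and Grandi \cite{eg} ask which properties of relations, including modally definable ones, survive aggregation. Their impossibility theorem assumes that each edge is decided independently of the others. The rules below do not in general satisfy this assumption, and we measure how much is left when preservation fails.

\section{Other Fusion Rules}\label{sec6}
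\subsection{Ranked rules}
A {\em pattern} is a family $K$ of subsets of $N$ that contains all singletons and is closed under subsets. Every $K(w)$ is a pattern. A {\em rule} is a function $f$ assigning to each pattern $K$ a nonempty group $f(K)\in K$. Given $f$, put $A(w)=f(K(w))$ and define $S$ by (\ref{merged}). Let $L(f)$ be the logic of the frames $(W,S)$ obtained in this way from KD45 frames.

A {\em ranking} is a list $G_1,\ldots,G_m$ of distinct nonempty groups such that $G_1$ is the only singleton in the list, and $G_s\subset G_t$ implies $s<t$. The associated {\em ranked rule} selects the last listed group that belongs to $K$. Both strategies are ranked rules.

For distinct values $A,B$ of a rule $f$, write $A\prec B$ if $f(K)=B$ for some pattern $K$ containing $A$. The following is an instance of a familiar argument of revealed preference theory \cite{ric}.

\begin{mypro}\label{pro1}
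A rule is ranked iff $\prec$ has no cycle. The values of a ranked rule are exactly its listed groups, and $G_s\prec G_t$ iff $s<t$.
\end{mypro}

A {\em zigzag} in a list of sets is a subsequence in which no term is a subset of the next term. Its length is its number of terms.

\begin{myth}\label{thm4}
Let $f$ have the ranking $G_1,\ldots,G_m$, and let $d$ be the greatest length of a zigzag in this list.
\begin{enumerate}
\item $L(f)=\KD\oplus\tau$, where $\tau$ is formed from the ranking as in Figure \ref{fig2}.
\item $L(f)\oplus4=\KD\oplus4\oplus5_m$.
\item $L(f)$ agrees with $\KD$ up to depth $d$. It contains $\Box^kp\to\Box^{k+1}p$ iff $k\geq d$.
\item $L(f)$ contains $\Box^kp\leftrightarrow\Box^{k+1}p$ iff $k\geq m$.
\item Over any finite set of variables, there are only finitely many wffs up to equivalence in $L(f)$.
\end{enumerate}
\end{myth}

Positive introspection singles out the cutting strategy, in the form where a level below the first may consist of several agents and some agents may be ignored.

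\begin{mypro}\label{pro2}
For an arbitrary rule $f$, axiom 4 is in $L(f)$ iff $f$ has a ranking with $G_1\subset G_2\subset\cdots\subset G_m$.
\end{mypro}

\subsection{Selection of a maximal consistent group}
Cutting may discard an agent who is consistent with the accepted group. Call a rule {\em maximal} if this never happens, that is, if $f(K)$ is always maximal in $K$ under inclusion.

\begin{myex}{\rm
Give the agents positive weights such that distinct groups have distinct total weights, and select the heaviest consistent group. This rule is maximal, and it is ranked by Proposition \ref{pro1}. It is the majority merging of \cite[Section 6.3]{liau} when any two distinct worlds are at distance 1. The weights $2^{n-i}$ give skipping.

A maximal rule need not be ranked. For $n=3$, it may select $\{1\}$ when no two agents are consistent, and $\{2\}$ when the maximal consistent groups are $\{1,3\}$ and $\{2\}$. Then $\{1\}\prec\{2\}\prec\{1\}$.}\eop
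\end{myex}

\begin{myth}\label{thm5}
Let $f$ be a maximal rule for $n$ agents.
\begin{enumerate}
\item If $f$ is not ranked, then $L(f)=\KD$.
\item If $L(f)$ contains $\Box^kp\leftrightarrow\Box^{k+1}p$, then $k\geq2^{n-1}$.
\item If $n\geq4$, then $L(f)$ agrees with $\KD$ up to depth $3\cdot2^{n-4}$.
\end{enumerate}
For each $n\geq4$ there is a maximal rule that validates $\Box^kp\to\Box^{k+1}p$ for $k=3\cdot2^{n-4}$, so the third bound is sharp.
\end{myth}

Theorems \ref{thm4} and \ref{thm5} together axiomatize every maximal rule. Skipping is optimal for the second bound. It is not optimal for the third, where it has $4\cdot2^{n-4}$ in place of $3\cdot2^{n-4}$. The constant comes from the following result.

\begin{mypro}\label{pro3}
Let all subsets of a $\nu$-element set be listed so that each precedes its proper supersets. Then the list has a zigzag of length at least $\frac38\,2^\nu$.
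\end{mypro}

Any antichain is a zigzag, but by Sperner's theorem antichains have only $O(2^\nu/\sqrt\nu)$ members. The proof has to use the order of the list.

\subsection{Partial reliability orders}
For a partial order $Q$ on $N$, the wff $[Q]\varphi$ is defined in \cite{liau} as the conjunction of the wffs $[O]\varphi$ over all total orders $O$ extending $Q$. This operator may consult several groups at once. A single tie is enough to destroy the stabilization found above.

\begin{mypro}\label{pro4}
If $Q$ is not total, then under either strategy no wff $[Q]^kp\to[Q]^lp$ with $k<l$ is valid in all KD45 frames.
\end{mypro}

\section{Conclusions and Further Research}\label{sec7}
When KD45 agents are merged by a ranked rule, their introspection survives in a delayed form. Two numbers attached to the ranking measure the delay. Its length gives the point at which iterated belief stabilizes, and its longest zigzag gives the depth up to which the merged belief obeys only KD. For cutting these numbers are $n$ and 1. For every maximal ranked rule both are exponential in $n$, and every other maximal rule has just the logic KD.

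Our lower bounds concern rules that see only the pattern of conflicts and select a single group. They do not cover rules that use other features of the beliefs, such as general distances between worlds. The exact logics of the operators $[Q]$, and of the rules that are neither ranked nor maximal, also remain to be found. Finally, $\tau$ has doubly exponential size for skipping, and we do not know whether an axiom of singly exponential size exists.

\appendix
\section{Proofs of the Propositions and Theorems}
We prove the general results first and obtain Theorems \ref{thm1}--\ref{thm3} as special cases. For groups $A$ and $B$, let $\langle A,B\rangle$ be the pattern consisting of the subsets of $A$, the subsets of $B$, and all singletons.

\subsection{Proof of Proposition \ref{pro1}}
Let $f$ be ranked and let $s\leq t$. A listed member of $\langle G_s,G_t\rangle$ is $G_1$ or a subset of $G_s$ or of $G_t$, so its index is at most $t$. Hence
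\begin{equation}\label{pair}
f(\langle G_s,G_t\rangle)=G_t\qquad(s\leq t).
\end{equation}
Thus every listed group is a value, and $s<t$ implies $G_s\prec G_t$. The reverse implication holds because $f$ selects the last available group. In particular there is no cycle.

Conversely, suppose that $\prec$ has no cycle. List the values of $f$ in a linear order extending $\prec$. Then $f(K)$ is the last listed member of $K$. If $A\subset B$ are values, then $A\prec B$, since patterns are closed under subsets. The least pattern yields a singleton value. A singleton value belongs to every pattern, so it precedes all other values and is therefore unique. Hence the list is a ranking.\eop

\subsection{Accepted groups and tree models}
\begin{mylma}\label{step}
Let $f$ be any rule, and let $u\in S(w)$ in a KD45 frame.
\begin{enumerate}
\item $R_G(u)=R_G(w)$ for every $G\subseteq A(w)$.
\item Either $A(w)\prec A(u)$, or else $A(w)=A(u)$ and $S(w)=S(u)$.
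\item If $A(w)\subseteq A(u)$, then $S(u)\subseteq S(w)$.
\end{enumerate}
\end{mylma}
\pf The first item follows from (\ref{intro}). It gives $R_{A(w)}(u)=S(w)\neq\emptyset$, so $A(w)\in K(u)$. The other two items follow from this and the definitions.\eop

For the converse direction we build frames on trees, as is usual for distributed knowledge \cite{fag,liau}. Our trees are rooted and have at least one edge. They may branch infinitely. A node is {\em inner} if it has a child, and $x^-$ denotes the parent of $x$.

Suppose that the edges of a tree $U$ are colored by groups, and that a pattern $K_x$ is given for each inner node $x$, so that
\begin{itemize}
\item $K_x$ consists exactly of the subsets of the colors of the edges from $x$ to its children, and
\item the color of the edge entering $x$, if there is one, belongs to $K_x$.
\end{itemize}
For inner $x$, let $R_i(x)$ be the set of non-root nodes $y$ such that $i$ belongs to the color of the edge entering $y$ and to the color of every edge on the undirected path between $x$ and $y$. For a leaf $y$, put $R_i(y)=R_i(y^-)$.

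\begin{mylma}\label{color}
$(U,(R_i)_{i\in N})$ is a KD45 frame, and $K(x)=K_x$ for every inner $x$.
\end{mylma}
\pf Call two nodes $i$-connected if every edge on the path between them has $i$ in its color. This is an equivalence relation, and $i$-connected inner nodes have the same $R_i$-successors. Let $x$ be inner and $y\in R_i(x)$. Both $y$ and $y^-$ are $i$-connected to $x$. Hence $R_i(y)=R_i(x)$, whether $y$ is inner or a leaf. This proves (\ref{intro}) at inner nodes, and so also at leaves.

If $G\in K_x$, then $G$ is contained in the color of the edge to some child of $x$, and that child is in $R_G(x)$. In particular each $R_i$ is serial. Conversely, let $G\neq\emptyset$ and $y\in R_G(x)$. Then $G$ is contained in the color of an edge incident with $x$: the entering edge if $y=x$, and the first edge of the path to $y$ otherwise. Hence $G\in K_x$.\eop

An {\em $f$-tree} is a tree $T$ in which each inner node $x$ is labelled by a value $A_x$ of $f$, with $A_{x^-}\prec A_x$ for every inner node $x$ other than the root. For inner $x$, define
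\[S_T(x)=\{y: y\mbox{ is a proper descendant of $x$, and $A_x\subseteq A_z$ for all $z$ strictly between them}\}.\]
This set contains all children of $x$. For a leaf $y$, put $S_T(y)=S_T(y^-)$.

\begin{mylma}\label{real}
If $f$ is ranked or maximal, then $(T,S_T)$ validates $L(f)$ for every $f$-tree $T$.
\end{mylma}
\pf For each inner $x$, choose a pattern $K_x$ such that $f(K_x)=A_x$, the group $A_x$ is maximal in $K_x$, and $A_{x^-}\in K_x$ if $x$ is not the root. For a maximal rule this is possible by the definition of $\prec$. For a ranked rule take $\langle A_{x^-},A_x\rangle$, or $\langle A_x,A_x\rangle$ at the root. This works by (\ref{pair}), and because a listed group is not contained in an earlier one.

Color each edge from $x$ to a child by $A_x$. For each $G\in K_x$ with $G\not\subseteq A_x$, attach to $x$ a new leaf $(x,G)$ by an edge of color $G$. Lemma \ref{color} applies to the resulting tree $U$. In its KD45 frame we have $A(x)=A_x$ for inner $x$, and $S(y)=S(y^-)$ for each leaf $y$.

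Fix an inner $x$. The edge entering $x$ and the edges to the new leaves of $x$ have colors that lie in $K_x$ and differ from $A_x$. By maximality, none of these colors contains $A_x$. So every member of $S(x)=R_{A_x}(x)$ is a proper descendant of $x$, reached through a child in $T$. It follows from the coloring that $S(x)\cap T=S_T(x)$, and that $(z,G)\in S(x)$ implies $z\in S_T(x)$.

Let $\pi:U\to T$ fix $T$ and send $(z,G)$ to $z$. We have shown that $\pi[S(x)]=S_T(x)$ for inner $x$. For a leaf $y$, old or new, $\pi[S(y)]=S_T(y^-)=S_T(\pi(y))$. Thus $\pi$ is a p-morphism onto $(T,S_T)$.\eop

\begin{mylma}\label{depth}
Let $f$ be ranked or maximal. Suppose that $A_1\prec\cdots\prec A_d$ are values of $f$, where $d\geq1$ and $A_j\not\subseteq A_{j+1}$ for all $j<d$. Then $L(f)$ agrees with $\KD$ up to depth $d$.
\end{mylma}
\pf Merged relations are serial, so $\KD\subseteq L(f)$. Let $\varphi$ have depth at most $d$ and be false at a world $w$ of a serial model. Form the tree $T$ of paths from $w$ with at most $d$ steps. Label the paths with $j<d$ steps by $A_{j+1}$. This is an $f$-tree, and for inner $x$ the set $S_T(x)$ consists exactly of the children of $x$. Give each path the valuation of its last world. The root then agrees with $w$ on wffs of depth at most $d$. By Lemma \ref{real}, $\varphi\notin L(f)$.\eop

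\subsection{Proof of Theorem \ref{thm4}}
\begin{mylma}\label{sound}
$\tau\in L(f)$.
\end{mylma}
\pf Fix a KD45 frame and a valuation $V$. We prove the following claim by induction from longer histories to shorter ones:
\begin{quote}
If $A(w)=G(h)$, and $R_{G(g)}(w)\subseteq V(p_g)$ for every $g$ active in $h$, then $w\models\sigma_h$.
\end{quote}
For active $g$ we have $G(g)\subseteq A(w)$, so $S(w)\subseteq R_{G(g)}(w)$ and $w\models\Box p_g$.

Now suppose that $w\models\chi_h$ and $u\in S(w)$. If $A(u)=A(w)$, then $S(u)=S(w)$ and $u\models\chi_h$. Otherwise, by Lemma \ref{step} and Proposition \ref{pro1}, $A(u)=G_t$ for an index $t$ greater than those of $h$. Let $g$ be active in $ht$. Then $g$ is active in $h$ or $g=h$. In both cases $G(g)\subseteq A(w)$ and $R_{G(g)}(w)\subseteq V(p_g)$; for $g=h$ this uses $w\models\Box p_h$. Lemma \ref{step}.1 gives $R_{G(g)}(u)\subseteq V(p_g)$. So $u\models\sigma_{ht}$ by induction, and the claim is proved.

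A history of length one has no active segments. Hence $w\models\sigma_{(t)}$ when $A(w)=G_t$.\eop

Let $(W,S)$ now be an arbitrary serial frame. A {\em position} is a history $h=(t_1,\ldots,t_k)$ together with an $S$-path $\bar w=(w_1,\ldots,w_k)$. By recursion from longer histories to shorter ones, call the position {\em good} if
\begin{description}
\item[(a)] $S(w_k)\subseteq S(w_j)$ whenever $(t_1,\ldots,t_j)$ is active in $h$, and
\item[(b)] for each $u\in S(w_k)$ with $S(u)\neq S(w_k)$, there is an index $t>t_k$ such that $(ht,\bar wu)$ is good.
\end{description}

\begin{mylma}\label{frames}
For a serial frame, the following are equivalent.
\begin{enumerate}
\item The frame validates $\tau$.
\item For each world $w$, some position $((t),(w))$ is good.
\item The frame validates $L(f)$.
\end{enumerate}
\end{mylma}
\pf $(1\Rightarrow2)$ Suppose that no position $((t),(w))$ is good. We construct a set $H$ of histories and a world $w_h$ for each $h\in H$. The worlds assigned to the initial segments of $h$ will form, with $h$, a position that is not good. Start with all histories $(t)$, and put $w_{(t)}=w$. If (a) fails at $h$, do not extend $h$. Otherwise choose a world $u_h$ that witnesses the failure of (b), add all extensions $ht$ to $H$, and put $w_{ht}=u_h$.

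For $h\in H$ let $V(p_h)=S(w_h)$. When $u_h$ is defined, let
\[V(q_h)=\begin{cases}W&\mbox{if }S(u_h)\not\subseteq S(w_h),\\ W\setminus S(u_h)&\mbox{if }S(u_h)\subset S(w_h).\end{cases}\]
In both cases $\chi_h$ is true at $w_h$ and false at $u_h$.

We show, from longer histories to shorter ones, that $\sigma_h$ is false at $w_h$. If (a) fails at $h$, the first conjunct of $\sigma_h$ is false. Otherwise $\chi_h$ and all the $\sigma_{ht}$ are false at $u_h$, so the second conjunct is false. Hence $\tau$ is false at $w$.

$(2\Rightarrow3)$ Given $w$, build a tree $T$ whose root is a good position $((t),(w))$. A good position $(h,\bar w)$ in the tree is labelled $G(h)$ and receives one child for each $u\in S(w_k)$. If $S(u)=S(w_k)$, this child is a leaf. Otherwise it is a good position $(ht,\bar wu)$ supplied by (b). By seriality the positions are exactly the inner nodes, and $T$ is an $f$-tree.

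Let $\rho$ send the root to $w$, and each other node to the world $u$ for which it was created. For inner $x$, the children of $x$ show that $S(\rho(x))\subseteq\rho[S_T(x)]$. Conversely, let $y\in S_T(x)$ and $z=y^-$. Either $z=x$, or the history of $x$ is active in that of $z$. By (a), in both cases
\[\rho(y)\in S(\rho(z))\subseteq S(\rho(x)).\]
For a leaf $y$ we have $S_T(y)=S_T(y^-)$ and $S(\rho(y))=S(\rho(y^-))$. So $\rho$ is a p-morphism. By Lemma \ref{real}, each wff of $L(f)$ is true at $w$ under every valuation.

$(3\Rightarrow1)$ This is Lemma \ref{sound}.\eop

We can now prove the five items of the theorem.

\medskip\noindent{\bf Item 1.} After $\neg q_h$ is substituted for every $q_h$, the negation of $\sigma_h$ is equivalent to
\[\bigvee_{g\ \mathrm{active\ in}\ h}\Diamond\neg p_g\ \vee\
\Big(\Box p_h\wedge\Diamond\neg q_h\wedge\Diamond\big((\Diamond\neg p_h\vee\Box q_h)\wedge\bigwedge_t\neg\sigma_{ht}\big)\Big).\]
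Unfolding the recursion shows that $\tau$ is, up to this reversible substitution, equivalent to a Sahlqvist formula. So $\KD\oplus\tau$ is complete for its frames. By Lemma \ref{frames} these frames validate $L(f)$, whence $L(f)\subseteq\KD\oplus\tau$. Lemma \ref{sound} gives the other inclusion.

\medskip\noindent{\bf Item 2.} Axioms 4 and $5_m$ can be put in Sahlqvist form in the same way. It therefore suffices to show that $\tau$ and $5_m$ are valid in the same serial transitive frames. In such a frame, call an $S$-path $u_0,\ldots,u_j$ a {\em descent} of $j$ steps if $S(u_{i+1})\subset S(u_i)$ for all $i<j$.

By transitivity, condition (a) always holds. Downward induction on $t_k$ then shows that a position is good iff every descent from $w_k$ has at most $m-t_k$ steps. By Lemma \ref{frames}, $\tau$ is valid iff there is no descent of $m$ steps.

If $5_{k+1}$ is false at $u$, then $5_k$ is false at some $u'\in S(u)$ with $S(u')\subset S(u)$. So a refutation of $5_m$ yields a descent of $m$ steps. Conversely, given such a descent, the valuation $V(q_{m-i})=S(u_i)\setminus S(u_{i+1})$, for $0\leq i<m$, refutes $5_m$ at $u_0$.

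\medskip\noindent{\bf Item 3.} Agreement with KD is given by Lemma \ref{depth}. It excludes $\Box^kp\to\Box^{k+1}p$ for $k<d$. Let $k\geq d$, and let $w_0,\ldots,w_{k+1}$ be a path of a merged relation. The $k+1$ groups $A(w_0),\ldots,A(w_k)$ cannot form a zigzag. By Lemma \ref{step}.2 it follows that $A(w_i)\subseteq A(w_{i+1})$ for some $i<k$. By Lemma \ref{step}.3, $w_{i+2}\in S(w_i)$. Hence $S^{k+1}\subseteq S^k$.

\medskip\noindent{\bf Item 4.} Let $k\geq m$. On any path $w_0,\ldots,w_k$ of a merged relation, we have $A(w_i)=A(w_{i+1})$ for some $i$. Then $w_{i+1}\in S(w_i)=S(w_{i+1})$, so $w_{i+1}$ can be repeated. Hence $S^k\subseteq S^{k+1}$. The opposite inclusion holds by item 3, since $d\leq m$.

For $k<m$, take the $f$-tree consisting of a path $x_1,\ldots,x_m$, labelled $G_1,\ldots,G_m$, followed by one leaf. Each $S_T$-step from an inner node goes to a proper descendant, and the leaf sees only itself. So $x_{k+1}$ is reachable from $x_1$ in $k$ steps but not in $k+1$ steps. By Lemma \ref{real}, $\Box^{k+1}p\to\Box^kp$ is not in $L(f)$.

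\medskip\noindent{\bf Item 5.} Fix finitely many variables and consider all models on KD45 frames. By downward recursion on the index of $A(w)$, define the {\em type} of $w$ to consist of
\begin{itemize}
\item the group $A(w)$ and the valuation of $w$,
\item the set of valuations of those $u\in S(w)$ with $A(u)=A(w)$, and
\item the set of types of the other members of $S(w)$.
\end{itemize}
There are finitely many types. If $u\in S(w)$ and $A(u)=A(w)$, then $S(u)=S(w)$, so the type of $u$ is that of $w$ with its own valuation substituted. The type of a world therefore determines the set of types of its successors. By induction on wffs, worlds of the same type satisfy the same wffs. A wff is thus determined, up to equivalence, by a set of types.\eop

\subsection{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}
Cutting has the ranking $G_t=\{1,\ldots,t\}$, for which $m=n$ and $d=1$. By Theorem \ref{thm4}.3, axiom 4 is in $L_n^c$. Theorem \ref{thm1} now follows from Theorem \ref{thm4}.2 and \ref{thm4}.4.

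Skipping has the ranking of Section \ref{sec4}, with $m=2^{n-1}$. So Theorem \ref{thm2} is a case of Theorem \ref{thm4}.1. For Theorem \ref{thm3} it remains to show that $d=2^{n-2}$ when $n\geq2$.

The list splits into $2^{n-2}$ adjacent pairs $G,\,G\cup\{n\}$. A zigzag contains at most one group of each pair, so $d\leq2^{n-2}$. This settles $n=2$. For $n\geq3$, take the listed groups that contain exactly one of the agents $n-1$ and $n$. There are $2^{n-2}$ of them. In the order of the list they contain $n$ and $n-1$ alternately, so they form a zigzag.\eop

\subsection{Proof of Propositions \ref{pro2} and \ref{pro4}}
If the ranking is increasing under inclusion, then $d=1$, and axiom 4 holds by Theorem \ref{thm4}.3. Conversely, suppose that axiom 4 is in $L(f)$, and let $A\prec B$. Choose patterns $K_x$ and $K_y$ with $f(K_x)=A$, $f(K_y)=B$ and $A\in K_y$. Take a path $x,y,v$ with edge colors $A,B$. Attach further leaves to $x$ and to $y$, one for each member of $K_x$ and $K_y$ respectively, with that member as the color. In the frame of Lemma \ref{color} we have $y\in S(x)$ and $v\in S(y)$. Transitivity gives $v\in R_A(x)$, so $A\subseteq B$. Thus $A\prec B$ implies $A\subset B$. By Proposition \ref{pro1}, $f$ is ranked and its ranking is increasing under inclusion. This proves Proposition \ref{pro2}.

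For Proposition \ref{pro4}, let $i$ and $j$ be incomparable in $Q$, and let $W=\{0,1,2,\ldots\}$. Let $R_i(w)$ consist of the even member of $\{w,w+1\}$, and $R_j(w)$ of the odd member. Give every other agent the relation $W\times W$. This is a KD45 frame. Under either strategy, a total order yields $R_i$ or $R_j$, according to which of the two agents comes first. Both cases occur among the extensions of $Q$. So $[Q]$ is interpreted by $S(w)=\{w,w+1\}$, and $S^l\not\subseteq S^k$ for $k<l$.\eop

\subsection{Proof of Proposition \ref{pro3}}
In this subsection, $x+a$ means $x\cup\{a\}$ with $a\notin x$, and such a set is called a {\em cover} of $x$. Similarly, $x-a$ means $x\setminus\{a\}$ with $a\in x$. We constantly use the following consequence of the hypothesis: if $x\subset y\subset z$, then $y$ is listed between $x$ and $z$.

Let $\ell(x)$ be the greatest length of a zigzag ending in $x$, and let $H$ be the maximum of $\ell$. Then
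\begin{description}
\item[(F)] if $x$ precedes $y$ and $\ell(x)\geq\ell(y)$, then $x\subset y$;
\item[(P)] if $\ell(y)=k\geq2$, then some earlier $x$ has $\ell(x)=k-1$ and $x\not\subseteq y$.
\end{description}
For $1\leq k\leq H$, let $r_k$ be the first set with $\ell(r_k)=k$. By (P) these sets occur in the order of their indices. They divide the list into {\em blocks} $D_1,\ldots,D_H$, where $D_k$ starts with $r_k$, and $\ell\leq k$ on $D_k$. We shall show that the average size of a block is at most $8/3$.

\medskip\noindent{\bf Step 1: The shape of a block.}
By (F), every $y\in D_k$ contains $r_k$. For each $t\in y\setminus r_k$, the cover $r_k+t$ is then in $D_k$ as well. The covers of $r_k$ in $D_k$ are pairwise incomparable, so $\ell$ strictly increases along them. Hence at most one of them has $\ell=k$, and it is the last of them. If it exists, call it $\beta_k=r_k+b_k$.

Suppose that a cover of $r_k$ in $D_k$ has $\ell<k$. Then $k\geq2$. Fix $x$ as in (P) for $r_k$. By (F) the cover contains $x$, so it equals $r_k\cup x$. There is thus at most one such cover. If it exists, call it $\alpha_k=r_k+a_k$.

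The only other possible member of $D_k$ is $\gamma_k=r_k+a_k+b_k$, and it requires both covers. A set that precedes $\gamma_k$ and is not contained in it also precedes $\alpha_k$ and is not contained in $\alpha_k$. So $\ell(\gamma_k)\leq\ell(\alpha_k)<k$. This leaves five types of blocks:
\[\begin{array}{c|ccccc}
\mbox{type}&1&2\beta&2\alpha&3&4\\ \hline
D_k&(r_k)&(r_k,\beta_k)&(r_k,\alpha_k)&(r_k,\alpha_k,\beta_k)&(r_k,\alpha_k,\beta_k,\gamma_k)
\end{array}\]
Let $s_k$ be $\beta_k$ if it exists, and $r_k$ otherwise. Then $\ell(s_k)=k$, and $s_k$ contains every member of $D_k$ with $\ell=k$. At most one member of $D_k$ follows $s_k$. Call it $e_k$. It exists exactly in types $2\alpha$ and 4, and
\begin{description}
\item[(E)] any proper superset of $s_k$ that precedes $r_{k+1}$ is $e_k$.
\end{description}

\noindent{\bf Step 2: Adjacent blocks.}
Suppose that $\alpha_k$ exists. By (P), $s_{k-1}\not\subseteq r_k$, and by (F), $s_{k-1}\subset\alpha_k$. The sets $y$ with $s_{k-1}\subseteq y\subseteq\alpha_k$ are therefore among $s_{k-1},e_{k-1},\alpha_k$. Their number is a power of two, so it is two. Since $s_{k-1}\neq r_k$, we obtain
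\[\alpha_k=s_{k-1}+c_k\quad\mbox{for some }c_k\in r_k.\]
Note that every member of $D_k$ contains $c_k$.

Suppose that $\beta_{k-1}$ also exists. The set $r_{k-1}+c_k$ is a cover of $r_{k-1}$ that differs from $\beta_{k-1}$ and precedes $\alpha_k$. So it is $r_k$ or $\alpha_{k-1}$, and one of the following holds:
\begin{description}
\item[(A)] $r_k=r_{k-1}+c_k$ and $a_k=b_{k-1}$;
\item[(B)] $\alpha_k=\alpha_{k-1}\cup\beta_{k-1}$, and $D_{k-1}$ has type 3.
\end{description}
In case (A), suppose further that $\beta_k$ exists. The subset $r_{k-1}+b_k$ of $\beta_k$ lacks $c_k$, so it lies in $D_{k-1}$. It is not $\beta_{k-1}$, because $b_k\neq a_k=b_{k-1}$. Hence it is $\alpha_{k-1}$, and $\beta_k=\alpha_{k-1}+c_k$. In particular, {\em a block of type $2\beta$ is never immediately followed by a block of type 3 or 4.}

\medskip\noindent{\bf Step 3:} {\em If $D_{k-1}$ and $D_k$ both have at least three members, then both have type 3, and $e_{k-2}$ exists.} In particular, there are no three consecutive blocks of type 3.

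Put $s=s_{k-2}$ and $g=c_{k-1}$. Then $\alpha_{k-1}=s+g$, and all members of $D_{k-1}$ contain $g$.

In case (A), all members of $D_k$ contain $g$ too. The subset $s+c_k$ of $\beta_k=\alpha_{k-1}+c_k$ lacks $g$, so it is $e_{k-2}$ by (E). If $\gamma_{k-1}$ or $\gamma_k$ existed, it would contain $s+b_{k-1}$, which would be $e_{k-2}$ for the same reason. This is impossible, because $b_{k-1}\neq c_k$.

In case (B), $D_{k-1}$ has type 3. If $\gamma_k$ existed, its subset $r_{k-1}+b_k$ would lie in $D_{k-1}\cup D_k$. The sets of that cardinality in these blocks are $\alpha_{k-1}$, $\beta_{k-1}$ and $r_k$. All three are contained in $\alpha_k$, whereas $b_k\notin\alpha_k$. So $D_k$ has type 3. Next, $s+b_{k-1}=\alpha_k-g$ precedes $\alpha_k$ and is not in $D_{k-1}$. It is therefore $e_{k-2}$ or $r_k$. If it is $r_k$, consider the subset $s+b_k$ of $\beta_k$. It lacks both $g$ and $b_{k-1}$, so it is in neither $D_{k-1}$ nor $D_k$. By (E) it is $e_{k-2}$.

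\medskip\noindent{\bf Step 4:} {\em If $D_k$ has type 4, then $D_{k-1}$ has type $2\alpha$ and $e_{k-1}=s_{k-1}+b_k$.}

The subset $s_{k-1}+b_k$ of $\gamma_k$ lacks $c_k$, so it is $e_{k-1}$. Thus $D_{k-1}$ has type $2\alpha$ or 4, and Step 3 excludes type 4.

\medskip\noindent{\bf Step 5:} {\em If $D_k$ has type 4 and $D_{k+1}$ has type $2\alpha$, then $D_{k-2}$ has type $2\alpha$.}

Write $a,b,c,t$ for $a_k,b_k,c_k,c_{k+1}$, and put $z=r_k-c$. By Step 4, and by case (A) for $D_k,D_{k+1}$, we have
\begin{equation}\label{three}
\begin{array}{lcl}
D_{k-1}&=&(z+a,\ z+a+b),\\
D_k&=&(z+c,\ z+a+c,\ z+b+c,\ z+a+b+c),\\
D_{k+1}&=&(z+c+t,\ z+b+c+t).
\end{array}
\end{equation}
Here $a,b,c,t$ are distinct; in particular $t\neq a$ because $r_{k+1}\neq\alpha_k$. Put $g=c_{k-1}$. Then $g\in z+a$ and $s_{k-2}=z+a+b-g$.

If $g=a$, the set $s_{k-2}+t$ is contained in a set of (\ref{three}) but does not occur there. If $g\in z$, the same holds for $s_{k-2}+c$. By (E),
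\[e_{k-2}=\begin{cases}z+b+t&\mbox{if }g=a,\\ z+a+b+c-g&\mbox{if }g\in z.\end{cases}\]
So $D_{k-2}$ has type $2\alpha$ or 4. Suppose that it has type 4. Case (A) for $D_{k-2},D_{k-1}$ gives $r_{k-2}=z+a-g$ and $b_{k-2}=b$. Hence $\alpha_{k-2}=e_{k-2}-b$. Put $g'=c_{k-2}\in r_{k-2}$, so that $s_{k-3}=\alpha_{k-2}-g'$. Step 4 gives $e_{k-3}=s_{k-3}+b$.

In each case we now find a different cover $y$ of $s_{k-3}$ that is contained in a set of (\ref{three}), but occurs neither in (\ref{three}) nor in $D_{k-2}$.
\begin{itemize}
\item If $g=a$, then $g'\in z$. Take $y=s_{k-3}+c=z+c+t-g'$. It lacks $g'$, which belongs to all sets of $D_{k-2}$ and of (\ref{three}).
\item If $g\in z$ and $g'\neq a$, then $g'\in z-g$. Take $y=s_{k-3}+g=z+a+c-g'$. Again it lacks $g'$, which belongs to all those sets.
\item If $g\in z$ and $g'=a$, take $y=s_{k-3}+t=z+c+t-g$. It lacks $a$, which belongs to all sets of $D_{k-2}$, and it lacks $g$, which belongs to all sets of (\ref{three}).
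\end{itemize}
Thus $y$ precedes $r_{k-2}$ and differs from $e_{k-3}$, contrary to (E).

\medskip\noindent{\bf Step 6: Counting.}
Give a block $D$ the weight $3|D|-8$. Blocks of sizes $1,2,3,4$ then have weights $-5,-2,1,4$. Divide the sequence of blocks into {\em runs}, starting a new run at each block of type 1 or $2\beta$. The first block has one of these types, since $\alpha_1$ cannot exist. Divide each run into {\em pieces}, starting a new piece at each block of type $2\alpha$.

By Steps 2--4, the first piece of a run is either a single block of type $2\beta$, or a block of type 1 followed by at most two blocks of type 3. Its weight is at most $-2$. Every other piece has one of these forms:
\[\begin{array}{c|cccc}
\mbox{types}&(2\alpha)&(2\alpha,3)&(2\alpha,3,3)&(2\alpha,4)\\ \hline
\mbox{weight}&-2&-1&0&2
\end{array}\]
By Step 5, a piece $(2\alpha,4)$ that is not last in its run is immediately preceded by a piece $(2\alpha)$, and their weights cancel. A piece $(2\alpha,4)$ that is last in its run is offset by the first piece of the run. So every run has weight at most 0. Summing over the runs gives $3\cdot2^\nu-8H\leq0$.\eop

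\subsection{Proof of Theorem \ref{thm5}}
Suppose first that $f$ is not ranked. By Proposition \ref{pro1}, $\prec$ has a cycle. Take a shortest one, and let $A\prec B\prec C$ be consecutive on it. Suppose that $A\subset B$. A pattern $K$ with $B\in K$ and $f(K)=C$ also contains $A$. Moreover $C\neq A$, because $C$ is maximal in $K$. Then $A\prec C$, and omitting $B$ gives a shorter cycle. Hence no group on the cycle is contained in the next one. By going round the cycle we can apply Lemma \ref{depth} with arbitrarily large $d$, so $L(f)=\KD$. This proves item 1, and also items 2 and 3 for such rules.

Now let $f$ be ranked, with $G_1=\{i\}$, and let $G$ be any group containing $i$. The maximal members of $\langle G,G\rangle$ are $G$ and the singletons outside $G$. Those singletons are not listed, so $f(\langle G,G\rangle)=G$. The ranking therefore contains all $2^{n-1}$ groups that contain $i$. Item 2 follows from Theorem \ref{thm4}.4. Deleting $i$ from these groups gives a list of all subsets of $N\setminus\{i\}$ to which Proposition \ref{pro3} applies. Hence $d\geq\frac38\,2^{n-1}=3\cdot2^{n-4}$, and item 3 follows from Theorem \ref{thm4}.3.

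For sharpness, let $n\geq4$ and write $a,b,c$ for the last three agents. List their subsets $Y$, and assign numbers to them, as follows:
\[\begin{array}{c|cccccccc}
Y&\emptyset&\{a\}&\{b\}&\{a,b\}&\{c\}&\{b,c\}&\{a,c\}&\{a,b,c\}\\ \hline
\mbox{number}&1&1&2&1&3&2&3&1
\end{array}\]
Each set precedes its proper supersets. Each set also contains every earlier set whose number is at least its own. So the numbers strictly increase along a zigzag, and a zigzag in this list has at most three terms.

Order the $2^{n-4}$ subsets $P$ of $\{2,\ldots,n-3\}$ so that each precedes its proper supersets. For each $P$ in turn, list the eight groups $\{1\}\cup P\cup Y$ in the order above. The result is a ranking. Its rule is maximal, because every proper superset of a listed group is listed later. A zigzag has at most three terms for each $P$, so $d\leq3\cdot2^{n-4}$. By Theorem \ref{thm4}.3, the rule validates $\Box^kp\to\Box^{k+1}p$ for $k=3\cdot2^{n-4}$.\eop

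\end{document}
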